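\documentclass[aps,prl,twocolumn,amsmath,amssymb,reprint]{revtex4-1}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\LS}{Szil\'{a}rd}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Coarse graining is thermodynamically rational up to a universal factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Any classical memory that keeps a finite amount $I$ of information about an observable can be replaced by a coarse graining, selected at random and independently of the data, that has mean entropy at most $45I$ and is on average at least as informative about every hidden variable. In every quasi-static, partially observable information engine, coarse graining therefore matches the net work output of a thermodynamically rational observer once its memory is run $45$ times colder.
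\end{abstract}
\maketitle

Physical descriptions of complex systems usually begin by sorting observations into disjoint classes. Whether an agent who must act on those observations should do the same can be asked without reference to any subjective utility. In a partially observable information engine \cite{szilard,CB,SD22}, memorized information costs work, and the part of it that concerns a hidden variable returns work. The best observers solve the Information Bottleneck problem \cite{IB}, and their memories are in general probabilistic.

Daimer and Still \cite{DS,DSlong} analyzed a binary decision in which each observation is either conclusive or useless. They found a region of parameter space where a rational observer produces net work and an observer who coarse grains produces none. They also suggested that this may matter for other fields in which coarse graining is routine. How large can such a region become? With many hidden states, rare events and structure on many scales, coarse graining might need an arbitrarily larger temperature ratio to catch up.

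Hard and soft bottlenecks have been compared numerically \cite{DIB}. The general bounds that we know of come from simulating a probabilistic map exactly by a randomly selected deterministic one \cite{HJMR,LEG,Li,FHAL}. A memory holding $I$ bits can be simulated with mean entropy below $I+\log_2(I+3.4)+1$ bits \cite{Li}. This is effective for large $I$. Close to the onset of viability, however, a rational observer may keep a tiny fraction of a bit, and the relative cost of exact simulation is then unbounded.

Here we show that the price of coarse graining is at most a universal factor in the cost of the memory. There is no additive term and no loss of usable information. The factor depends neither on the numbers of observable and hidden states, nor on their distribution, nor on the temperatures. The replacement can moreover be chosen without knowing what the memory will be used for. We first treat the onset of viability, where a single yes-or-no question suffices. We then reduce all other temperatures to that case, and finally remove the dependence on the task. The proof establishes existence, and we do not determine the best constant, which lies between $1.69$ and $45$.

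\paragraph{Memories and partially observable engines.}
All variables are classical and take values in standard Borel spaces. Information is measured in nats. The observable $X$ has law $\mu$. A memory $M$ is specified by $p(m|x)$ and a hidden variable $U$ by $p(u|x)$; the two are conditionally independent given $X$. We consider memories with $I[M,X]<\infty$. If the memory is made at temperature $T_M$ and used at temperature $T$, the quasi-static limit on the average net work per cycle is \cite{CB}
\begin{equation}
W_{\rm out}^{\rm net}=k\big(T\,I[M,U]-T_M\,I[M,X]\big). \label{work}
\end{equation}
Its supremum over memories, $W^{\rm opt}_{\rm out}(T,T_M)$, is the output of a thermodynamically rational observer.

A coarse graining is a measurable function $c(X)$ with countably many values, so that $I[c,X]=H[c]$. Restricting the supremum to coarse grainings defines $W^{\rm det}_{\rm out}(T,T_M)$. We write $\tau=T/T_M$, and denote by $\tau_c$ and $\tau_c^{\rm cg}$ the infima of the ratios at which $W^{\rm opt}_{\rm out}$ and $W^{\rm det}_{\rm out}$, respectively, are positive.

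We will use the fact that mutual information is the increasing limit of its values on finer and finer finite quantizations \cite{Gray}. For a law $P$, the mean of a function $f$ is written $P(f)$.

\paragraph{The comparison considered.}
A \emph{schedule} is a coarse graining $N=c_Z(X)$ selected by a random variable $Z$ that is independent of $(X,U)$. Since $Z$ does not depend on the data, it can be drawn for all cycles before the engine starts. On average, a schedule stores $H[N|Z]$ and provides usable information $I[N,U|Z]$. Our main result is the following.

\smallskip
\noindent\textbf{Theorem.} \emph{For every observable $X$ and every memory $M$ with $I[M,X]<\infty$ there is a schedule with}
\begin{equation}
H[N|Z]\le 45\,I[M,X] \label{cost}
\end{equation}
\emph{such that, simultaneously for all hidden variables $U$,}
\begin{equation}
I[N,U|Z]\ge I[M,U]. \label{gain}
\end{equation}

For a given engine, some value of $Z$ performs at least as well as the average, so no randomness is needed. Hence, for every decision problem and all $T,T_M>0$,
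\begin{equation}
W^{\rm det}_{\rm out}(T,T_M)\le W^{\rm opt}_{\rm out}(T,T_M)\le W^{\rm det}_{\rm out}\Big(T,\frac{T_M}{45}\Big). \label{sandwich}
\end{equation}

\paragraph{Naive imitation.}
The Theorem cannot be proved by reproducing $M$. Let $X=\pm1$ be uniform and let $M=X$ with probability $(1+\delta)/2$, so that $I[M,X]\le\delta^2$. A schedule reveals $X$ in some fraction $r$ of the cycles and nothing in the others. It stores $r\ln 2$, and allows $X$ to be guessed with probability $(1+r)/2$. Simulating $M$, or merely matching its rate of correct guesses, requires $r\ge\delta$. The ratio of the costs is then at least $(\ln2)/\delta$, which is unbounded.

The Theorem is thus a property of the thermodynamic payoff, and it fails for general rewards. Equation~(\ref{gain}) is a version, for fixed $\mu$, of the ``less noisy'' order of K\"orner and Marton \cite{KM}. It is known that a channel is dominated in that order by revealing all of $X$ in a suitable fraction of the cycles \cite{PW}. That costs a multiple of $H[X]$, which is infinite for a continuous observable. We need cheaper questions.

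\paragraph{Yes-or-no questions.}
Let $h(p)$ be the binary entropy and $d(F\|p)$ the binary relative entropy. Define
\[
\psi(t)=t\ln t-t+1,\qquad \Phi(y)=e^y-1-y .
\]
The power series gives $\Phi(\theta y)\le\theta^2\Phi(y)$ for $y\ge0$ and $0\le\theta\le1$. For real $\xi$,
\begin{equation}
\max_p\,[h(p)-\xi p]=\ln(1+e^{-\xi})\le e^{-\xi}. \label{legendre}
\end{equation}
We compare the likelihood ratio of one memory state to its level sets. Such reductions from functions to sets are familiar from Cheeger's inequality \cite{Cheeger} and from criteria for logarithmic Sobolev inequalities \cite{BG}. Level sets of likelihood ratios also appear in exact simulation \cite{LEG,Li}. What matters here is how they are weighted.

\smallskip
\noindent\textbf{Lemma.} \emph{Let $f\ge0$ be bounded, with $\mu(f)=1$ and $\cE=\mu(\psi(f))$. Put $A_t=\{f>t\}$ for $t>1$, $A_t=\{f<t\}$ for $0<t<1$, and $p_t=\mu(A_t)$. There are weights $a_t\ge0$ with}
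\begin{equation}
\int_0^\infty a_t\,h(p_t)\,dt\le20\,\cE \label{L1}
\end{equation}
\emph{such that, for every law $P\ll\mu$,}
\begin{equation}
\psi(P(f))\le J:=\int_0^\infty a_t\,d\big(P(A_t)\|p_t\big)\,dt. \label{L2}
\end{equation}

To prove this, write $\ell=|\ln t|$ and $\epsilon_t=\sign(t-1)$. We always have $p_t<1$, and levels with $p_t=0$ contribute nothing. Integration over levels gives
\begin{gather}
\int\ell\,p_t\,dt=\cE,\qquad\int_1^\infty p_t\,dt\le1, \label{layers}\\
\Delta:=P(f)-1=\int\epsilon_t\,[P(A_t)-p_t]\,dt. \label{Delta}
\end{gather}
Let $S=\int h(p_t)\,dt$, which is finite.

If $S\le20\cE$, take $a_t=1$. For almost every $t$, the set $B_t=\{f>t\}$ agrees with $A_t$ or with its complement up to a null set. The integrand of $J$ is therefore at least $\mu(B_t)\,\psi\big(P(B_t)/\mu(B_t)\big)$. Since $\int\mu(B_t)dt=1$ and $\int P(B_t)dt=P(f)$, Jensen's inequality gives Eq.~(\ref{L2}).

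Now let $S>20\cE$, so that $f$ is not constant and $\cE>0$. Equation~(\ref{legendre}) with $\xi=\gamma\ell$ gives $S\le\gamma\cE+2\gamma/(\gamma^2-1)$ for any $\gamma>1$. The choice $\gamma=S/(2\cE)>10$ yields $S/2\le(400/99)\,\cE/S$, whence
\begin{equation}
S^2\le8.1\,\cE,\qquad S\le0.405 . \label{Ssmall}
\end{equation}
Choose
\begin{equation}
a_t=\frac{\kappa_t}{L_t},\quad \kappa_t=\max\Big\{12\ell,\frac{9S}{2}\Big\},\quad L_t=\frac{h(p_t)}{p_t}.
\end{equation}
Put $\ell_0=3S/8$. The sets at $t=e^{\ell}$ and $t=e^{-\ell}$ are disjoint, so their probabilities sum to at most one. Therefore
\begin{align*}
\int a_th(p_t)\,dt&=12\,\cE+12\int(\ell_0-\ell)_+\,p_t\,dt\\
&\le12\,\cE+6\,\ell_0^2\,e^{\ell_0}.
\end{align*}
By Eq.~(\ref{Ssmall}), the last term is at most $0.983\,S^2<8\cE$. This proves Eq.~(\ref{L1}).

For Eq.~(\ref{L2}), we suppress the index $t$ and set
\[
F(b)=\frac{p\,e^{bL}}{1-p+p\,e^{bL}} .
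\]
For real $y$, the expression $y\epsilon(F-p)-a\,d(F\|p)$ is maximal at $F=F(\epsilon y/\kappa)$. Its maximum vanishes at $y=0$ and has $y$-derivative $\epsilon[F(\epsilon y/\kappa)-p]$. With Eq.~(\ref{Delta}), it follows that
\begin{gather}
y\Delta-J\le\int_0^{|y|}\Gamma_\pm(z)\,dz, \label{dual}\\
\Gamma_\pm(z):=\int\big|F(\pm\epsilon z/\kappa)-p\big|\,dt, \nonumber
\end{gather}
where $\pm$ is the sign of $y$.

Write $b=z/\kappa\ge0$. From $F(-b)\ge pe^{-bL}$ and $F(b)\le pe^{bL}$ we get
\begin{align*}
p-F(-b)&\le b\,h(p),\\
F(b)-p&\le b\,h(p)+\min\{1,\,p\,\Phi(bL)\}.
\end{align*}
The common term integrates to at most $2z/9$, because $\kappa\ge9S/2$. The remainder, $\min\{1,p\Phi(bL)\}$, enters $\Gamma_-$ only for $t<1$ and $\Gamma_+$ only for $t>1$. To estimate it we use $b\le z/(12\ell)$, and $p\le e^{1-L}$, which restates $h(p)\le p\ln(e/p)$.

Consider $t<1$. If $b\le1$, then $p\Phi(bL)\le b^2p\Phi(L)\le eb^2$. The remainder is thus at most $\min\{1,eb^2\}$ for every $b$. Since $|dt|\le d\ell$,
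\begin{align}
\Gamma_-(z)&\le\frac{2z}{9}+\int_0^\infty\min\Big\{1,\frac{ez^2}{144\,\ell^2}\Big\}\,d\ell\nonumber\\
&=\Big(\frac29+\frac{\sqrt e}{6}\Big)z\le\frac z2 . \label{Gminus}
\end{align}

For $t>1$ we have $dt=e^\ell d\ell$, and there are three kinds of level. Those with $\ell\le z/6$ contribute a remainder of at most $e^{z/6}-1$ in total. Those with $L\le4\ell$ have $bL\le z/3$, and contribute at most $\Phi(z/3)$ by Eq.~(\ref{layers}). All others have $b\le1/2$ and $L>4\ell$, so that
\[
p\,\Phi(bL)\le4b^2p\,e^{L/2}\le4e\,b^2e^{-2\ell}.
\]
They contribute at most $\int_{z/6}^\infty ez^2/(36\ell^2)\,d\ell=ez/6$. Altogether,
\begin{align}
\Gamma_+(z)&\le\Big(\frac29+\frac{1+e}{6}\Big)z+\Phi\Big(\frac z6\Big)+\Phi\Big(\frac z3\Big)\nonumber\\
&\le z+\Phi(z)=e^z-1. \label{Gplus}
\end{align}

If $\Delta<0$, Eqs.~(\ref{dual}) and (\ref{Gminus}) with $y=2\Delta$ give $J\ge\Delta^2\ge\psi(1+\Delta)$. If $\Delta\ge0$, Eqs.~(\ref{dual}) and (\ref{Gplus}) with $y=\ln(1+\Delta)$ give $J\ge y\Delta-\Phi(y)=\psi(1+\Delta)$. The Lemma is proved.

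\paragraph{The onset of viability.}
The largest usable fraction of the answer to a yes-or-no question is
\begin{equation}
\eta=\sup_{0<\mu(A)<1}\frac{I[1_A,U]}{h(\mu(A))}\le1 .
\end{equation}
Suppose that $U$ takes finitely many values, and let $P_u$ be the law of $X$ given $u$. The average of $d(P_u(A)\|\mu(A))$ over $u$ is $I[1_A,U]$. Averaging Eq.~(\ref{L2}) and using Eq.~(\ref{L1}) therefore gives
\begin{equation}
\sum_up(u)\,\psi(P_u(f))\le20\,\eta\,\mu(\psi(f)). \label{contract}
\end{equation}
Taking $f=1+\varepsilon(g-\mu(g))$ and letting $\varepsilon\to0$ shows that, for bounded $g$,
\begin{equation}
\Var P_U(g)\le20\,\eta\,\Var g(X). \label{var}
\end{equation}

For a memory with finitely many states, put $f_m(x)=p(m|x)/p(m)$. Then $P_u(f_m)=p(m|u)/p(m)$, and averaging Eq.~(\ref{contract}) over $m$ yields
\begin{equation}
I[M,U]\le20\,\eta\,I[M,X]. \label{sdpi}
\end{equation}
Quantization extends this to arbitrary $M$ and $U$. Positive output thus requires $\tau>1/(20\eta)$, whereas some single question is profitable as soon as $\tau>1/\eta$. Hence
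\begin{equation}
\tau_c\le\tau_c^{\rm cg}\le1/\eta\le20\,\tau_c . \label{threshold}
\end{equation}
The number $1/\tau_c=\sup_M I[M,U]/I[M,X]$ is the strong data processing constant of Refs.~\cite{AG,AGKN}.

\paragraph{Rational observers at any temperature.}
Equation~(\ref{threshold}) tells us when coarse graining starts to pay, but not how much it pays. The questions supplied by the Lemma cannot simply be asked together, since their answers may be redundant. Instead, we show that an optimal memory which beats every split of the observable must be so faint that it hardly reduces the value of any question. Equation~(\ref{sdpi}) then rules it out.

Let $X$, $U$ and $M$ have finite alphabets, and fix $\lambda>0$, which plays the role of $1/\tau$. Define
\begin{align*}
G[M]&=I[M,U]-\lambda I[M,X],\\
G^{\rm det}&=\max_c\Big(I[c,U]-\frac{\lambda}{45}H[c]\Big)\ge0 .
\end{align*}
We claim that
\begin{equation}
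G[M]\le G^{\rm det}. \label{finite}
\end{equation}
The proof is by induction on the number of values of $X$, all of which may be assumed to have positive probability. The claim is trivial for one value. Suppose that it holds for all smaller observables, but fails for $X$. By compactness we may let $M$ maximize $G$ among the memories with the given alphabet. Unused states are discarded.

Let $A$ be a set with $0<\mu(A)<1$, let $B=1_A(X)$, and let $M'$ be any finite memory. Apply the induction hypothesis to $M'$ conditionally on $B=0$ and on $B=1$, and combine the two resulting coarse grainings with $B$. The chain rule gives
\begin{multline}
I[(B,M'),U]-\lambda I[M',X|B]-\frac{\lambda}{45}h(\mu(A))\\
\le G^{\rm det}<G[M]. \label{split}
\end{multline}
We draw three conclusions from this.

\emph{(i) Given $M$, questions are worth little.} Take $M'=M$. Since $I[M,X|B]\le I[M,X]$, Eq.~(\ref{split}) implies
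\begin{equation}
I[B,U|M]\le\frac{\lambda}{45}\,h(\mu(A)). \label{little}
\end{equation}

\emph{(ii) Every state of $M$ is faint.} Let
\[
\phi_m(x)=\sum_up(u|x)\ln\frac{p(u|m)}{p(u)}\in[-\infty,\infty),
\]
where $p(u|m)$ and $p(m)$ refer to $M$. For a memory $M'$ with the same states and kernel $p'(m|x)$, positivity of relative entropy gives
\begin{equation}
\begin{split}
I[M',U]&\ge\sum_{x,m}\mu(x)\,p'(m|x)\,\phi_m(x),\\
I[M',X]&\le\sum_{x,m}\mu(x)\,p'(m|x)\ln\frac{p'(m|x)}{p(m)},
\end{split}\label{variational}
\end{equation}
with equality for $M'=M$. Thus $M$ also maximizes the resulting lower bound on $G$, and so $p(m|x)\propto p(m)e^{\phi_m(x)/\lambda}$. This is the self-consistent equation of Ref.~\cite{IB}. It says that there is a function $\zeta$, with $\mu(\zeta)=G[M]$, such that
\begin{equation}
\phi_m(x)-\lambda\ln f_m(x)=\zeta(x)\quad\text{if } f_m(x)>0 . \label{kkt}
\end{equation}

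Fix $m$ and let $A\subseteq\{f_m>0\}$. Let $M'$ equal $m$ on $A$, and $M$ elsewhere. Bound $I[(B,M'),U]\ge I[M',U]$ by the first line of Eq.~(\ref{variational}). Only the complement of $A$ contributes to $I[M',X|B]$, which is therefore at most the sum in the second line restricted to $x\notin A$. By Eq.~(\ref{kkt}), the first two terms of Eq.~(\ref{split}) together are at least $G[M]+\lambda\sum_{x\in A}\mu(x)\ln f_m(x)$. Consequently,
\begin{equation}
\sum_{x\in A}\mu(x)\ln f_m(x)\le\frac{h(\mu(A))}{45}. \label{faint}
\end{equation}
This also holds if $A$ is empty and, by Jensen's inequality, if $\mu(A)=1$.

Choose $A=\{\ln f_m>s\}$ and use Eq.~(\ref{legendre}). For every real $s$,
\[
\mu\big((\ln f_m-s)_+\big)\le\tfrac1{45}\ln(1+e^{-45s}).
\]
Multiply by $4e^{2s}$ and integrate over $s$. The left side becomes $\mu(f_m^2)$. On the right, use $\int e^{\nu s}\ln(1+e^{-s})\,ds=\pi/(\nu\sin\pi\nu)$, with $\nu=2/45$. We obtain
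\begin{equation}
\Var f_m(X)\le\frac{2\pi/45}{\sin(2\pi/45)}-1<0.0033 . \label{smallvar}
\end{equation}

\emph{(iii) Without $M$, questions are still worth little.} Let $A$ attain $\eta$. Passing to the complement if necessary, we may assume that $\alpha=\mu(A)\le1/2$. Write $b\in\{0,1\}$ for the value of $B$, and set
\[
Q(b|u)=\sum_mp(m|u)\,p(b|m),\qquad r(b,u)=\frac{Q(b|u)}{p(b)} .
\]
Joint convexity of relative entropy gives
\[
I[B,U|M]\ge I[B,U]-\langle\ln r\rangle_{p(b,u)} .
\]
The Gibbs variational inequality gives
\[
2\langle\ln r\rangle_{p(b,u)}\le I[B,U]+\ln\langle r^2\rangle_{p(b)p(u)} .
\]
Since $\langle r^2\rangle_{p(b)p(u)}=1+\Var Q(1|U)/[\alpha(1-\alpha)]$, these combine to
\begin{equation}
I[B,U]\le2\,I[B,U|M]+\frac{\Var Q(1|U)}{\alpha(1-\alpha)} . \label{uncondition}
\end{equation}

Now $Q(1|u)=\alpha P_u(\bar f)$, where $\bar f=\sum_mp(m|B\!=\!1)f_m$. By convexity, $\bar f$ also obeys the bound in Eq.~(\ref{smallvar}). Moreover, $\alpha/(1-\alpha)\le2\alpha\le h(\alpha)/\ln2$. By Eq.~(\ref{var}), the last term of Eq.~(\ref{uncondition}) is therefore at most
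\[
\frac{20\times0.0033}{\ln2}\,\eta\,h(\alpha)\le\frac{\eta}{10}\,h(\alpha).
\]
This error is proportional to $\eta$, so it can be absorbed however small $\lambda$ is. Dividing Eq.~(\ref{uncondition}) by $h(\alpha)$ and using Eq.~(\ref{little}), we find
\begin{equation}
\eta\le\frac{2\lambda}{45}+\frac{\eta}{10},\qquad\text{so}\qquad 20\,\eta\le\frac{80}{81}\,\lambda .
\end{equation}
Equation~(\ref{sdpi}) now gives $G[M]\le0\le G^{\rm det}$. This contradiction proves Eq.~(\ref{finite}).

\paragraph{One schedule for all tasks.}
Keep $X$ and $M$ finite. A schedule is then a probability vector on the finite set of partitions of the observable. Suppose that, for some finite-valued $U_1,\dots,U_n$, no schedule satisfies Eq.~(\ref{cost}) together with all $n$ instances of Eq.~(\ref{gain}). These constraints are linear. By the separating hyperplane theorem there are $\beta_j\ge0$ and $\lambda\ge0$ with
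\begin{multline*}
\sum_j\beta_jI[M,U_j]-\lambda I[M,X]\\
>\max_c\Big(\sum_j\beta_jI[c,U_j]-\frac\lambda{45}H[c]\Big).
\end{multline*}
Constant $c$ shows that $\sum_j\beta_j>0$, and we normalize this sum to one. The choice $c(x)=x$ shows that $\lambda>0$.

Draw an index $j$ with probability $\beta_j$, independently of $X$, and let $U=(j,U_j)$. Information about $U$ is the $\beta$-average of information about the $U_j$, so the last inequality contradicts Eq.~(\ref{finite}). Every finite family of constraints can therefore be met. Each constraint defines a closed subset of a compact simplex, so one schedule meets those of all finite-valued $U$. By quantization of $U$, it satisfies Eq.~(\ref{gain}) for every hidden variable.

\paragraph{Continuous observables.}
Let $X$ and $M$ now be arbitrary, with $R=I[M,X]<\infty$. It again suffices to treat finite-valued $U$. Take nested finite quantizations $X_n$ and $M_n$ that generate the respective $\sigma$-fields. Let $M'_n$ be the memory drawn from $p(m_n|X_n)$. It has $I[M'_n,X_n]\le R$.

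By martingale convergence, $p(u|X_n)\to p(u|X)$ in mean. Hence, if $M_n'$ is reduced to a fixed quantization level $j$, its joint law with $U$ converges to that of $(M_j,U)$. Letting $j$ grow, we get
\begin{equation}
\liminf_n I[M'_n,U]\ge I[M,U]. \label{liminf}
\end{equation}
Let $\omega_n$ be the schedule obtained above for $(X_n,M_n')$.

Describe a partition by the indicators $g=(g_1,g_2,\dots)$ of its cells, in order of decreasing probability and padded with zeros. Consider all sequences in $L^2(\mu)$ with $g_i\ge0$, $\sum_ig_i\le1$ and nonincreasing $\mu(g_i)$. They form a compact metrizable space under coordinatewise weak convergence. A subsequence of the $\omega_n$ thus converges to a law $\omega$ on this space, which does not depend on $U$.

Entropy and usable information are sums over $i$ of the continuous, nonnegative terms
\[
-\mu(g_i)\ln\mu(g_i),\qquad\sum_up(u)P_u(g_i)\ln\frac{P_u(g_i)}{\mu(g_i)} .
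\]
The mean entropy under $\omega$ is therefore at most $45R$. Because $\mu(g_i)\le1/i$, the mean probability outside the first $j$ cells is at most $45R/\ln j$ under every $\omega_n$. It follows that $\sum_ig_i=1$ almost surely under $\omega$. The $i$th information term is at most $\mu(g_i)\max_u\ln[1/p(u)]$, so the tails of the information sum are uniformly small as well. By Eq.~(\ref{liminf}), its mean under $\omega$ is at least $I[M,U]$.

Finally, draw $g$ from $\omega$, using the jointly measurable versions $g_i=\limsup_n\mu(g_i|X_n)$. Draw $\xi$ independently and uniformly from $(0,1)$, and put $Z=(g,\xi)$. Let $N$ be the first $i$ with $g_1(X)+\dots+g_i(X)>\xi$. Given $g$, the variable $N$ has kernel $g_i(x)$. Revealing $\xi$ cannot increase its entropy. Nor can it decrease its information about $U$, because $\xi$ is independent of $(g,U)$. This schedule satisfies Eqs.~(\ref{cost}) and (\ref{gain}), and the Theorem is proved.

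\paragraph{Summary of results.}
Equation~(\ref{threshold}) confines the region in which only rational observers are viable to a strip of width at most $\ln 20$ in $\ln\tau$, for every decision problem. Equation~(\ref{sandwich}) compares the entire work curves at fixed $T$: they differ by a shift of at most $\ln45$ in $\ln\tau$. The factor has to multiply the temperature ratio rather than the output, since $W^{\rm det}_{\rm out}=0<W^{\rm opt}_{\rm out}$ occurs in the example of Ref.~\cite{DS}. With half of the observations informative, the critical ratios given there are $2$ and about $2.6$.

Weakening the signal widens the gap. Let $X$ be uniform on $\{-1,0,1\}$ and let $p(u|x)=(1+\varepsilon ux)/2$, with $u=\pm1$. The memories $p(m|x)=(1+\delta mx)/2$, with $m=\pm1$ and $\delta\to0$, show that $1/\tau_c\ge2\varepsilon^2/3$. To leading order in $\varepsilon$, isolating $x=1$ or $x=-1$ gives usable information $\varepsilon^2/4$ at cost $h(1/3)$. Isolating $x=0$ gives none, and resolving all three values gives $\varepsilon^2/3$ at cost $\ln3$. The first option has the best ratio, so
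\begin{equation}
\liminf_{\varepsilon\to0}\frac{\tau_c^{\rm cg}}{\tau_c}\ge\frac83\,h\Big(\frac13\Big)>1.69 .
\end{equation}
Neither $20$ nor $45$ can be lowered below this value.

\paragraph{Observers that minimize squared error.}
Because the schedule does not depend on $U$, it also serves for estimation. For bounded $g$ with $\mu(g)=0$, take $p(u|x)=[1+\varepsilon ug(x)]/2$. For $Y=M$ and for $Y=(N,Z)$,
\[
I[Y,U]=\tfrac12\varepsilon^2\Var\,\mathbb E[g(X)|Y]+O(\varepsilon^4).
\]
By Eq.~(\ref{gain}), the best estimate of $g(X)$ from $(N,Z)$ has mean squared error no larger than the best estimate from $M$. Approximation and summation over coordinates extend this to every square-integrable $g$ with values in a separable Hilbert space.

In particular, let $X$ be a source in such a space with finite second moment, and let $R(D)$ be its rate--distortion function for squared error. Let $H(D)$ be the infimum of $H[N|Z]$ over schedules of quantizers that act on a single sample and have mean squared error at most $D$. Applying the Theorem to nearly optimal test channels gives
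\begin{equation}
R(D)\le H(D)\le45\,R(D),
\end{equation}
where the first inequality is data processing. This holds in every dimension and at every distortion. It complements additive bounds \cite{Ziv,LEG}, whose overhead dominates at low rate, and the sharp low-rate analysis of Gaussian sources \cite{MN}.

\paragraph{Conclusion.}
The advantage of soft partitions found by Daimer and Still cannot grow without bound as decision problems become more complex. Whatever work a classical probabilistic memory makes available in the quasi-static limit, in any engine attached to the same observable, a single schedule of coarse grainings makes available at no more than $45$ times the memory cost. No such guarantee exists when performance is scored by correct guesses. The physical payoff thus supplies a justification for coarse graining, up to a constant, that an arbitrary reward does not. The best constant, and an efficient construction of the schedule, remain open.

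\end{document}
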